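\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,algpseudocode,algorithm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[An Eberlein-type method for matrix pencils]{On an Eberlein-type method for the Kronecker structure of a matrix pencil}
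\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct an Eberlein-type iteration for an arbitrary complex matrix pencil, which may be rectangular, singular, or defective. We prove that, in exact arithmetic and after a random preconditioning, it reveals the eigenvalues, the minimal indices, and the sizes of the Jordan blocks, without rank decisions. The number of steps is polynomial in the dimensions, the inverse failure probability, and the logarithms of the inverse accuracy, the inverse eigenvalue gap, and the condition number of the reduction to Kronecker form. For regular pencils we also give a block Jacobi-type method with random pivots, and prove that after the same preconditioning it converges to diagonal form with probability one.
\end{abstract}

\maketitle

\section{Introduction}

Eberlein's method~\cite{Eb62} transforms a square matrix $A$ by similarities of two kinds. Rotations diagonalize the Hermitian part, and shears computed from $AA^*-A^*A$ reduce the Frobenius norm. Convergence theorems for several pivot strategies can be found in~\cite{Ve76,Ha82,BP24}. Begovi\'c Kova\v{c} and Perkovi\'c~\cite{BP25} gave a block version and proposed to separate the real parts of the eigenvalues by a random scalar factor. These results concern a single matrix. The iterates approach normality, so the Jordan structure disappears in the limit.

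The general linear eigenvalue problem concerns an $m\times n$ pencil $A-\lambda B$. By Kronecker's theorem~\cite{Ga59}, a pencil is determined up to equivalence by its eigenvalues, the sizes of their Jordan blocks, and its right and left minimal indices. Staircase algorithms~\cite{VD79,DK93} obtain the discrete invariants from a sequence of rank decisions. Globally convergent Jacobi methods are known for positive definite pairs~\cite{Ha18}, and a Jacobi-like method aimed at nearly normal regular pencils is given in~\cite{CVD89}. Norm reduction is used in~\cite{LVD06} to balance regular pencils.

The closest earlier result is due to Hirai and Sakabe~\cite{HS24}. They show that the limit of gradient descent for the norm of a pencil determines the minimal indices. The regular part remains a single block of their decomposition, and they leave explicit iteration bounds open. In continuous time, the connection between norm-reducing flows and Jordan structure goes back to Ness~\cite{Ne84}. In the general theory of Haiden, Katzarkov, Kontsevich, and Pandit~\cite{HKKP}, such data appear in the logarithmic terms of the flow.

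In this paper, we show that one Eberlein-type iteration finds all the Kronecker invariants in polynomially many steps. A step diagonalizes $B$ by a unitary equivalence and then applies a nonunitary transformation. That transformation consists of a balancing part, given by the residual
$$E=(AA^*+BB^*-I)\oplus(I-A^*A-B^*B),$$
and a matrix $W$ of damped shear parameters. The damping decreases by a fixed factor $e^{-2\gamma}$ per step. Under a separation condition, which a random preconditioning provides with any prescribed probability less than one, and for suitable parameters, we prove the following.
\begin{itemize}
\item The regular part becomes diagonal at a geometric rate, even if it is defective.
\item Each right (left) minimal index $\eps$ produces $2\eps+1$ eigenvalues of $E$ that tend to $1/(2\eps+1)$ (to $-1/(2\eps+1)$).
\item Each Jordan block of size $l$ produces eigenvalues of a diagonal block of $W/\gamma$ that round to $l-1,l-3,\ldots,1-l$.
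\end{itemize}
The conditioning of the pencil and the gaps between its eigenvalues enter the step count only through their logarithms, and the algorithm does not need to know them. All results are for exact arithmetic. The exponents in our bounds are absolute constants, which we do not compute.

Section~\ref{sec:prelim} fixes the notation and extends the departure from normality to arbitrary pencils. The algorithm is stated in Section~\ref{sec:method} and analyzed in Section~\ref{sec:conv}. It treats the whole pencil as one pivot block. In Section~\ref{sec:block} we obtain, for regular pencils, a method with pivot blocks of any size and without parameters. Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

A pencil $\bA=(A,B)$ is regarded as an $m\times n$ matrix with entries $\mathbf a_{ij}=(a_{ij},b_{ij})\in\C^2$. We set $N=m+n$. The Frobenius norm is denoted by $\|\cdot\|$, its real inner product by $\ip{\cdot}{\cdot}$, and the spectral norm by $\|\cdot\|_2$. Throughout, $\Gamma\geq N$ is a parameter. We write $x\lesssim y$, $y\gtrsim x$, or $x=O(y)$ if the norm of $x$ is at most $\Gamma^{\mathsf e}y$ for an absolute constant $\mathsf e$.

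A \emph{pair} is a matrix $T=T_1\oplus T_2$ whose two halves have orders $m$ and $n$. Put
\begin{gather*}
T\cdot\bA=T_1\bA T_2^{-1},\qquad [Z,\bA]=Z_1\bA-\bA Z_2,\qquad \Theta=I_m\oplus(-I_n),\\
\mu(\bA)=(AA^*+BB^*)\oplus(-A^*A-B^*B),\qquad E=E(\bA)=\mu(\bA)-\Theta.
\end{gather*}
Here $\mu$ is the moment map of~\cite{KN79,Ki94}. Let $Z$ be a Hermitian pair whose halves have eigenvalues $x_i$ and $y_j$, and let $u_{ij}=x_i-y_j$. In the corresponding eigenbases,
\begin{equation}\label{eq:mu}
\ip{\mu(\bA)}{Z}=\ip{[Z,\bA]}{\bA}=\sum u_{ij}|\mathbf a_{ij}|^2,\qquad
\|e^{Z/2}\cdot\bA\|^2=\sum e^{u_{ij}}|\mathbf a_{ij}|^2 .
\end{equation}
Since $e^u\leq1+u+u^2$ for $|u|\leq1$,
\begin{equation}\label{eq:taylor}
\|e^{Z/2}\cdot\bA\|^2\leq\|\bA\|^2+\ip{\mu(\bA)}{Z}+\|[Z,\bA]\|^2\qquad\text{if }\|Z\|_2\leq\tfrac12 .
\end{equation}

\subsection{A scaled Kronecker form}

Let $J(l)$ be the $l\times l$ matrix with superdiagonal entries $\sqrt{i(l-i)}$, $1\leq i<l$, and zeros elsewhere. Then
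$$H(l):=[J(l),J(l)^*]=\diag(l-1,l-3,\ldots,1-l),\qquad [H(l),J(l)]=2J(l).$$
We represent an eigenvalue $\lambda=\alpha/\beta\in\C\cup\{\infty\}$ by a unit vector $z_\lambda=(\alpha_\lambda,\beta_\lambda)$ with $\beta_\lambda\geq0$, and put $z_\lambda^\perp=(\beta_\lambda,-\bar\alpha_\lambda)$. Let $J_\lambda$ and $H_\lambda$ be the direct sums of the $J(l)$ and $H(l)$ over the Jordan blocks of $\lambda$. We permute the basis so that the diagonal of $H_\lambda$ is nonincreasing, which makes $J_\lambda$ strictly upper triangular.

For $\eps\geq0$, let $\bL_\eps=(A,B)$ be the $\eps\times(\eps+1)$ pencil whose nonzero entries are
$$a_{i,i+1}=\sqrt{2si},\qquad b_{ii}=\sqrt{2s(\eps+1-i)},\qquad s=1/(2\eps+1).$$
Direct calculation gives
\begin{equation}\label{eq:L}
E(\bL_\eps)=sI,\qquad E(\bL_\eps^T)=-sI,\qquad AB^*=2sJ(\eps),\qquad B^*A=2sJ(\eps+1).
\end{equation}

By Kronecker's theorem, every pencil can be written as $\bA=G\cdot\bK$, where $G$ is an invertible pair and $\bK$ is the direct sum of the following blocks, in this order:
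\begin{itemize}
\item $\bL_\eps$ for the right minimal indices $\eps$, in nondecreasing order;
\item $z_\lambda I+z_\lambda^\perp J_\lambda$ for the distinct eigenvalues $\lambda$;
\item $\bL_\eps^T$ for the left minimal indices $\eps$, in nonincreasing order.
\end{itemize}
Let $\kappa$ be the smallest value of $\max\{\|G\|_2,\|G^{-1}\|_2\}$ over all such $G$. Let $\delta$ be the smallest chordal distance $|\det(z_\lambda,z_{\lambda'})|$ between distinct eigenvalues, or $\delta=1$ if there are fewer than two.

Let $\bK_0$ be $\bK$ with every $J_\lambda$ replaced by zero. We partition $\bK_0$ into diagonal blocks $\bK_i$, $i\geq1$, called \emph{atoms}. An atom is either a $1\times1$ block $z_\lambda$, called regular, or a maximal sum of equal singular blocks. The pair $S_0=E(\bK_0)$ is diagonal, and on the rows and columns of the $i$th atom it equals a scalar $s_i\in[-1,1]$. The $s_i$ are nonincreasing, they vanish exactly on the regular atoms, and distinct values differ by at least $N^{-2}$.

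The next proposition is a quantitative form of the convexity argument of Kempf and Ness~\cite{KN79}.

\begin{Proposition}\label{prop:rigid}
Let $\bM$ be an atom and $\mathcal G$ the group of invertible pairs of its size. Alternatively, let $\bM=J_\lambda$, let $\mathcal G$ be the group of invertible matrices commuting with $H_\lambda$, acting by similarity, and let $\mu(Y)=[Y,Y^*]$. For $T\in\mathcal G$ with polar decomposition $T=Qe^{X/2}$, put
$$\phi=\|T\cdot\bM\|^2-\|\bM\|^2-\ip{\mu(\bM)}{X}.$$
Then $\|T\cdot\bM-Q\cdot\bM\|^2\leq\phi$ and $\min\{\phi,1\}\lesssim\|\mu(T\cdot\bM)-\mu(\bM)\|^2$.
\end{Proposition}

\begin{proof}
As in~\eqref{eq:mu}, $\phi=\sum(e^{u_{ij}}-1-u_{ij})|\mathbf m_{ij}|^2$. The first claim follows from $(e^{u/2}-1)^2\leq e^u-1-u$.

Let $\mathfrak C$ be the $*$-algebra of all $Y$ with $[Y,\bM]=[Y^*,\bM]=0$. The matrix $\mu(\bM)$ commutes with $\mathcal G$, and $\ip{\mu(\bM)}{X}$ is a linear combination of the numbers $\log|\det|$ of the diagonal blocks of $T$. It is therefore additive under products, and by~\eqref{eq:mu} it vanishes for $T\in\mathfrak C$. Hence we may replace $T$ by $TY$, with $Y\in\mathfrak C$ invertible, without changing $\phi$ or $T\cdot\bM$. Choose $Y$ so that $\|X\|$ is minimal, which is possible by compactness. For Hermitian $V\in\mathfrak C$, the derivative of $\|\log(e^{tV}e^Xe^{tV})\|^2$ at $t=0$ is $4\ip XV$. Thus $X\perp\mathfrak C$.

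We claim that $\|X\|\lesssim\|[X,\bM]\|$. For $\bM=J_\lambda$, the operator $F\colon Y\mapsto[J_\lambda,Y]$ and its adjoint generate a representation of $\mathfrak{sl}_2$. So $FF^*+F^*F$ has integer eigenvalues and kernel $\mathfrak C$, and $\|X\|^2\leq2\|[X,J_\lambda]\|^2$. For $\bM=(A,B)=\bL_\eps\otimes I$ with $\eps\geq1$, we have
$$[X_1,AB^*]=(X_1A-AX_2)B^*-A(X_1B-BX_2)^*,$$
and a similar identity for $[X_2,B^*A]$. By~\eqref{eq:L} and the same $\mathfrak{sl}_2$ estimate, $X_j=I\otimes x_j+O(\|[X,\bM]\|)$ for some matrices $x_1,x_2$. Substitution into $[X,\bM]$ gives $\|x_1-x_2\|\lesssim\|[X,\bM]\|$. So $X$ is within $O(\|[X,\bM]\|)$ of $\mathfrak C$, as claimed. Transposed atoms are treated in the same way, and the claim is trivial for the remaining ones.

Since $e^u-1-u\geq u^2/(2+|u|)$, we get $\|X\|^2\lesssim\phi(1+\|X\|)$, and hence $\|X\|\lesssim\sqrt\phi+\phi$. Since $e^u-1-u\leq u(e^u-1)$, we also get $\phi\leq\|\mu(T\cdot\bM)-\mu(\bM)\|\,\|X\|$. The second claim follows.
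\end{proof}

\subsection{Departure from normality}

Let $\bA=G\cdot\bK$, and write $G=UT$ with $U$ unitary and $T$ upper triangular with positive diagonal. For a real diagonal $\Sigma=\diag(\sigma_i)$, put $\ell_\Sigma(G)=\sum_i\sigma_i\log t_{ii}^2$. If each half of $\Sigma$ is nonincreasing, this is a Busemann function, and it satisfies the standard convexity inequality
\begin{equation}\label{eq:busemann}
\ell_\Sigma(e^{Z/2}G)\geq\ell_\Sigma(G)+\ip{U\Sigma U^*}{Z}\qquad\text{for Hermitian }Z.
\end{equation}
Indeed, if $V$ consists of the first $j$ columns of $U_1$, Jensen's inequality gives $\log\det(V^*e^{Z_1}V)\geq\tr(V^*Z_1V)$, with equality for $j=m$. Summation by parts in each half gives~\eqref{eq:busemann}.

We define the \emph{departure from normality} as
$$\Phi=\|G\cdot\bK\|^2-\|\bK_0\|^2-\ell_{\Theta+S_0}(G).$$
It is unchanged when $G$ is multiplied from the left by a unitary pair. It is used only in the analysis.

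We call the coordinates given by the columns of $U$ \emph{triangular coordinates}. In them, $\bA$ becomes $T\cdot\bK$, which is block upper triangular with respect to the atoms. Its diagonal blocks are $T_{[i]}\cdot\bK_i$, where $T_{[i]}$ is the corresponding diagonal block of $T$. Denote its strictly upper part by $\bO=(\bO_{ij})$, and put $\xi^2=\sum_{s_i\neq s_j}\|\bO_{ij}\|^2$. Thus $\xi$ measures all blocks $\bO_{ij}$ except those between two regular atoms.

Let $\phi_i$ and $Q_i$ be given by Proposition~\ref{prop:rigid} for $T_{[i]}$. For regular atoms $Q_i=I$. Put $\bN=U\cdot\bigoplus_i Q_i\cdot\bK_i$ and $S=E(\bN)=US_0U^*$. Then
\begin{equation}\label{eq:Phi}
\Phi=\|\bO\|^2+\sum_i\phi_i,\qquad \|\bA-\bN\|^2\leq\Phi .
\end{equation}
Suppose that, in triangular coordinates, $V$ is diagonal and equals a real scalar $v_i$ on the rows and columns of the $i$th atom. Then $[V,\bN]=0$, and~\eqref{eq:mu} gives
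\begin{equation}\label{eq:henrici}
\ip{E-S}{V}=\sum_{i<j}(v_i-v_j)\|\bO_{ij}\|^2 .
\end{equation}
For a single matrix, this identity underlies Henrici's inequality~\cite{He62}. Finally, set
$$\cE=\ip{E-S}{E}=\|E-S\|^2+\ip{E-S}{S}.$$

\begin{Proposition}\label{prop:E}
If $\|\bA\|\leq2\Gamma$, then $\cE\geq\|E-S\|^2+\frac12\|[S,\bA]\|^2$ and
$$\xi^2\lesssim\cE,\qquad \min\{\phi_i,1\}\lesssim\cE,\qquad \min\{\Phi,1\}^2\lesssim\cE\lesssim\Phi .$$
\end{Proposition}

\begin{proof}
Relation~\eqref{eq:henrici} with $V=S$ gives the first two inequalities, as well as $\ip{E-S}S\leq2\Phi$. By~\eqref{eq:Phi}, $\|E-S\|^2\lesssim\Phi$, so $\cE\lesssim\Phi$. With $v_i=-i$ we get $\|\bO\|^2\lesssim\|E-S\|$. The $i$th diagonal block of $E-S$ is $\mu(T_{[i]}\cdot\bK_i)-\mu(\bK_i)+O(\|\bO\|^2)$. Hence Proposition~\ref{prop:rigid} gives $\min\{\phi_i,1\}\lesssim\|E-S\|^2$. The remaining inequality follows from~\eqref{eq:Phi}.
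\end{proof}

\section{Eberlein algorithm for matrix pencils}\label{sec:method}

The method has two parameters, $M$ (large) and $\gamma$ (small). Put $h=1/(16N)$ and $\tau_k=e^{-2\gamma k}$. Starting from a pencil $\bA$ with $\|\bA\|\leq1$, we iterate
$$\bA^{(0)}=R_0\cdot\bA,\qquad \bA^{(k+1)}=\big(R_{k+1}e^{Z_k/2}\big)\cdot\bA^{(k)},\quad k\geq0,$$
with unitary pairs $R_k$ and Hermitian pairs $Z_k$. Fix a pair $G$ that attains $\kappa$ and multiply it by the same factors. This gives $\bA^{(k)}=G_k\cdot\bK$, so all quantities from Section~\ref{sec:prelim} are defined for every $k$. Within one step we omit the index $k$.

\subsection{Unitary transformations}

The pair $R_k$ comes from any singular value decomposition of the second matrix of the pencil. Thus $B^{(k)}$ is diagonal, with nonnegative entries in any order. This takes the place of the diagonalization of the Hermitian part in~\cite{BP25}.

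\subsection{Norm-reducing transformations}

Let $r=\min\{m,n\}$. For $p,q\leq r$, define
\begin{gather*}
d_p=\mathbf a_{pp},\qquad
\omega_p^2=(|d_p|-1)^2+\sum_{j\neq p}|\mathbf a_{pj}|^2+\sum_{i\neq p}|\mathbf a_{ip}|^2,\qquad
v_{pq}=|d_p-d_q|^2+\omega_p^2+\omega_q^2,\\
c_{pq}=(AA^*+BB^*)_{pq}-(A^*A+B^*B)_{pq}.
\end{gather*}
For an $r\times r$ matrix $X$, let $\widehat X$ be the pair $X\oplus X$, with the halves padded by zeros. We take
\begin{equation}\label{eq:step}
w_{pq}=\frac{\max\{1-Mv_{pq},0\}}{\tau_k+Mv_{pq}}\,c_{pq},\qquad W=(w_{pq}),\qquad Z_k=-hE-\widehat W .
\end{equation}
The term $-hE$ is a gradient step, similar to the one in~\cite{HS24}. The quotient $c_{pq}/v_{pq}$ is modeled on Eberlein's shear parameter.

The role of $\tau_k$ can be seen on $A=aJ(2)$, $B=I$. If we neglect $hE$ and $Mv_{pq}$, the number $y=|a|^2/\tau_k$ is mapped to $ye^{2\gamma-2y}$. At the attracting fixed point $y=\gamma$ we have $W/\gamma=H(2)$.

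\begin{algorithm}
\caption{Eberlein method for a pencil}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\bA=(A,B)$ with $\|\bA\|\leq1$, parameters $M$ and $\gamma$
\For{$k=0,1,2,\ldots$}
\State Find a unitary pair $R$ such that $R_1BR_2^*$ is diagonal and nonnegative.
\State $\bA\gets R\cdot\bA$ \Comment{this is $\bA^{(k)}$}
\State Compute $E$, $W$, and $Z$ from~\eqref{eq:step}.
\State $\bA\gets e^{Z/2}\cdot\bA$
\EndFor
\end{algorithmic}
\end{algorithm}

Separating the terms of $c_{pq}$ that contain $d_p$ or $d_q$, we obtain
\begin{equation}\label{eq:c}
|c_{pq}|\leq|d_p-d_q|(\omega_p+\omega_q)+\omega_p\omega_q\leq v_{pq},\qquad\text{so}\quad |w_{pq}|\leq1/M .
\end{equation}
With $C=(c_{pq})$, put $\cD=\ip CW=\ip{E}{\widehat W}=\ip{\mu(\bA)}{\widehat W}\geq0$.

\begin{Proposition}\label{prop:step}
If $M\geq4N^2$, then for every $k$ we have $\|\bA^{(k)}\|^2\leq N$, $\|Z_k\|_2\leq\frac12$, and
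\begin{equation}\label{eq:descent}
\Phi_{k+1}\leq\Phi_k-\tfrac h2\cE-\tfrac12\cD+\ip{S}{\widehat W}.
\end{equation}
\end{Proposition}

\begin{proof}
Suppose that $x=\|\bA\|^2\leq N$. Then $\|Z\|_2\leq hN+N/M\leq\frac12$. For the matrix unit $X=e_pe_q^T$ we have $\|[\widehat X,\bA]\|^2\leq v_{pq}$. Therefore
$$\|[\widehat W,\bA]\|^2\leq N^2\sum v_{pq}|w_{pq}|^2\leq N^2\cD/M,\qquad
\|[Z,\bA]\|^2\leq2h^2\|[E,\bA]\|^2+\tfrac12\cD .$$
We have $\ip{\mu(\bA)}E=\|E\|^2+2x-N$ and $\|[E,\bA]\|^2\leq2N\|E\|^2$. By~\eqref{eq:taylor}, the next iterate has squared norm at most $(1-2h)x+hN\leq N$. This proves the first two claims by induction.

Relations~\eqref{eq:taylor} and~\eqref{eq:busemann} give $\Phi_{k+1}-\Phi_k\leq\ip{E-S}{Z}+\|[Z,\bA]\|^2$. By Proposition~\ref{prop:E}, $\|[E,\bA]\|^2\leq4N\|E-S\|^2+2\|[S,\bA]\|^2\leq4N\cE$, and~\eqref{eq:descent} follows.
\end{proof}

\subsection{Preconditioning}

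We call a pencil \emph{$\Gamma$-separated} if
\begin{equation}\label{eq:sep}
|z_\lambda-z_{\lambda'}|\leq\Gamma|\beta_\lambda-\beta_{\lambda'}|\qquad\text{and}\qquad|\beta_\lambda-\sigma|\geq1/\Gamma
\end{equation}
for all eigenvalues $\lambda,\lambda'$, and for every $\sigma$ that is zero or a singular value of the second matrix of a singular block of $\bK$. This condition allows multiple eigenvalues and arbitrarily small gaps. We obtain it by a projective version of the random factor from~\cite{BP25}.

\begin{Proposition}\label{prop:precond}
Let $0<\varrho<1$, and let $Q$ be a Haar distributed $2\times2$ unitary matrix. Multiply every entry $\mathbf a_{ij}$ of a pencil by $Q$. This preserves $\|\bA\|$, $\kappa$, $\delta$, the minimal indices, and the Jordan block sizes, and it maps $z_\lambda$ to a multiple of $Qz_\lambda$. With probability at least $1-\varrho$, the result is $\Gamma$-separated for $\Gamma=36N^4/\varrho^2$.
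\end{Proposition}

\begin{proof}
The pencil $\bL_\eps$ is a multiple of $(\partial_y,\partial_x)$ acting on binary forms of degree $\eps$, written in the bases $x^iy^j/\sqrt{i!j!}$. Unitary substitutions act unitarily in these bases, so $Q\bL_\eps$ is unitarily equivalent to $\bL_\eps$. Also, $J_\lambda$ is unitarily similar to its unimodular multiples. This proves the invariance statements.

Let $x_\lambda$ be the image of $\lambda$ on the unit sphere of $\mathbb R^3$. The new value of $\beta_\lambda^2$ is $(1+u\cdot x_\lambda)/2$, where $u$ is uniform on the sphere. Hence $\beta_\lambda^2$ is uniform on $[0,1]$. For two eigenvalues at chordal distance $d=|x_\lambda-x_{\lambda'}|/2$, the number $(\beta_\lambda^2-\beta_{\lambda'}^2)/d$ is uniform on $[-1,1]$.

Put $t=\varrho/(3N^2)$. The events $|\beta_\lambda-\sigma|<t$ and $|\beta_\lambda-\beta_{\lambda'}|<td/2$ have probabilities at most $4t$ and $t$. There are at most $N^2/2$ events of each kind, so none occurs with probability at least $1-\varrho$. In that case $t|\alpha_\lambda-\alpha_{\lambda'}|\leq\beta_\lambda|\alpha_\lambda-\alpha_{\lambda'}|\leq d+|\beta_\lambda-\beta_{\lambda'}|$, and~\eqref{eq:sep} holds with $\Gamma=4/t^2$.
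\end{proof}

\section{Convergence of the method}\label{sec:conv}

In this section the pencil is $\Gamma$-separated, $M=\Gamma^{\sfa}\geq4N^2$, and $\gamma=\Gamma^{-\sfb}$. We first choose $\sfa$ large and then $\sfb$. In the three propositions below, the exponents hidden in $\lesssim$ depend on neither. In the proof of the main theorem they may depend on $\sfa$, but not on $\sfb$.

For an odd function $f\colon\mathbb R\to\C$ and a singular value decomposition $B=V_1\Sigma V_2^*$, put $f(B)=V_1f(\Sigma)V_2^*$. Then
\begin{equation}\label{eq:lip}
\|f(B)-f(B')\|\leq\sqrt2\,\mathrm{Lip}(f)\,\|B-B'\| .
\end{equation}
Indeed, for Hermitian $X,X'$ we have $\|f(X)-f(X')\|\leq\mathrm{Lip}(f)\|X-X'\|$, as one sees entrywise in an eigenbasis of $X$ on the left and of $X'$ on the right. We apply this to the Hermitian dilations of $B$ and $B'$.

We use three odd, piecewise linear functions. They are specified for $t\geq0$ and interpolated linearly elsewhere.
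\begin{itemize}
\item $\chi=1$ within $1/(4\Gamma)$ of some $\beta_\lambda$, and $\chi=0$ at distance at least $1/(2\Gamma)$ from all of them.
\item $f=\alpha_\lambda$ within $\delta/(4\Gamma)$ of $\beta_\lambda$, and $f=0$ at distance at least $1/(2\Gamma)$ from all $\beta_\lambda$.
\item $\chi_\lambda=1$ within $\delta/(4\Gamma)$ of $\beta_\lambda$, and $\chi_\lambda=0$ at distance at least $\delta/(2\Gamma)$ from it.
\end{itemize}
By~\eqref{eq:sep}, $|\beta_\lambda-\beta_{\lambda'}|\geq\delta/\Gamma$ for $\lambda\neq\lambda'$, and the Lipschitz constants are at most $4\Gamma$, $4\Gamma$, and $4\Gamma/\delta$.

Let $\cI=\{p\leq r:\chi(b_{pp})=1\}$, and let $P$ be the pair of coordinate projections onto $\cI$. Let $\Pi$ be the orthogonal projection onto $\ker S$. We write $\bN=(A_{\bN},B_{\bN})$. Our first result says that diagonalizing $B$ isolates the regular part and nearly diagonalizes it.

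\begin{Proposition}\label{prop:local}
There is an absolute constant $\sfa_0$ such that the following holds if $\Phi\leq\Gamma^{-\sfa_0}$.
\begin{itemize}
\item[(i)] $\|P-\Pi\|\lesssim\xi$ and $\|PSP\|\lesssim\xi^2$.
\item[(ii)] There is a bijection $p\mapsto\lambda(p)$ from $\cI$ to the eigenvalues, counted with algebraic multiplicity, such that $|b_{pp}-\beta_{\lambda(p)}|\leq\sqrt\Phi$ and $|d_p-z_{\lambda(p)}|+\omega_p\lesssim\sqrt\Phi$.
\item[(iii)] $\omega_p\gtrsim1$ for $p\notin\cI$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Let $(A',B')$ be obtained from $\bA$ by deleting the blocks $\bO_{ij}$ with $s_i\neq s_j$. It is the orthogonal sum of a regular and a singular part, each within $\sqrt\Phi\leq1/(4\Gamma)$ of the same part of $\bN$. By Weyl's inequality for singular values, $\chi(B')$ is a partial isometry with final and initial projections $\Pi_1,\Pi_2$. Likewise, $\chi(B)$ is a partial isometry with projections $P_1,P_2$. Now~\eqref{eq:lip} gives the first bound. The second follows from $PSP=(P-\Pi)S(P-\Pi)$.

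(ii) Weyl's inequality gives the bijection. We have $f(B_{\bN})=\Pi_1A_{\bN}=A_{\bN}\Pi_2$. By~(i) and~\eqref{eq:lip}, both $P_1A$ and $AP_2$ equal $f(B)+O(\sqrt\Phi)$. The matrix $f(B)$ is diagonal, and $f(b_{pp})=\alpha_{\lambda(p)}+O(\sqrt\Phi)$.

(iii) The definition of $\omega_p$ gives $(AA^*+BB^*)e_p=|d_p|^2e_p+O(\omega_p)$, so $\|E_1e_p\|\lesssim\omega_p$. On the other hand, for $p\notin\cI$ and large $\sfa_0$, we have $\|S_1e_p\|\geq\|(I-\Pi_1)e_p\|/N\geq1/(2N)$ and $\|E-S\|\leq1/(4N)$.
\end{proof}

The gradient step is ineffective in directions that almost commute with the pencil. The next estimate shows that the shears cover these directions.

\begin{Proposition}\label{prop:dual}
Let $\Phi\leq\Gamma^{-\sfa_0}$, let $V=\Pi V\Pi$ be a Hermitian pair, and put $\nu^2=\|[V,\bN]\|^2+\Phi\|V\|^2$. Then
$$\ip{E-S}{V}^2\lesssim(\cE+\cD)\big(\tau\|V\|^2+M\nu^2\big).$$
\end{Proposition}

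\begin{proof}
Write $PVP=X\oplus Y$. By Proposition~\ref{prop:local}(i), $\|V-PVP\|\lesssim\nu$, and hence $\|[PVP,\bA]\|\lesssim\nu$. By part~(ii), this means that
$$x_{pq}d_q-y_{pq}d_p=O(\nu),\qquad p,q\in\cI .$$
Add the second component of this relation to the conjugate of the second component for $(q,p)$. This gives $(x_{pq}-y_{pq})(b_{pp}+b_{qq})=O(\nu)$. Since $b_{pp}\gtrsim1$, we get $\|X-Y\|\lesssim\nu$. Consequently $|x_{pq}||d_p-d_q|\lesssim\nu$, and $v_{pq}|x_{pq}|^2\lesssim\nu^2$.

Let $X'$ keep the entries of $X$ with $Mv_{pq}\leq\frac12$. Then $\|V-\widehat{X'}\|^2\lesssim M\nu^2$, and
$$\ip{E-S}V=\ip C{X'}-\ip{PSP}{\widehat{X'}}+\ip{E-S}{V-\widehat{X'}} .$$
By the Cauchy--Schwarz inequality, $\ip C{X'}^2\leq2\cD\sum(\tau+Mv_{pq})|x_{pq}|^2$. The square of the second term is $O(\xi^4\|V\|^2)=O(\cE\nu^2)$, and that of the third is $O(\cE M\nu^2)$.
\end{proof}

\begin{Proposition}\label{prop:decrease}
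If $\sfa$ is large enough, then for all $k$, with $\bar\Phi=\min\{\Phi_k,1\}$,
$$\Phi_{k+1}\leq\Phi_k-\tfrac h4(\cE+\cD)\qquad\text{and}\qquad\cE+\cD\gtrsim\frac{\bar\Phi^2}{\tau_k+M\bar\Phi}.$$
\end{Proposition}

\begin{proof}
By~\eqref{eq:descent}, the first inequality follows for large $\sfa$ once we show $|\ip S{\widehat W}|\lesssim\cE/M$. Recall that $\|\widehat W\|\lesssim1/M$. If $\Phi>\Gamma^{-\sfa_0}$, then $\cE\gtrsim1$ by Proposition~\ref{prop:E}, and both claims hold.

Let $\Phi\leq\Gamma^{-\sfa_0}$. For large $\sfa$, Proposition~\ref{prop:local}(iii) gives $Mv_{pq}\geq1$ unless $p,q\in\cI$. So $\widehat W=P\widehat WP$ and $|\ip S{\widehat W}|\lesssim\xi^2/M\lesssim\cE/M$. Next, use~\eqref{eq:henrici} with $v_i=-i$ on the regular atoms and $v_i=0$ on the others. It gives $\|\bO\|^2\leq\ip{E-S}V+(N+1)\xi^2$. Since $[V,\bN]=0$, Propositions~\ref{prop:E} and~\ref{prop:dual} imply
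$$\Phi\lesssim\cE+\sqrt{(\cE+\cD)(\tau+M\Phi)} .$$
The first term is absorbed by the second, because $\cE\lesssim\Phi$.
\end{proof}

We can now state and prove the main result.

\begin{Theorem}\label{thm:main}
There are absolute constants $\sfa,\sfb,\sfc$ with the following property. Let $\Gamma\geq m+n$, and let $\bA$ be a $\Gamma$-separated $m\times n$ pencil with $\|\bA\|\leq1$. Apply Algorithm~\ref{alg:main} with $M=\Gamma^{\sfa}$ and $\gamma=\Gamma^{-\sfb}$. For every $k\geq\Gamma^{\sfc}(1+\log\kappa)$:
\begin{itemize}
\item[(i)] $\bA^{(k)}$ is within $e^{-\gamma k}$ of a pencil unitarily equivalent to $\bK_0$. The ordered eigenvalues of $E(\bA^{(k)})$ are within $e^{-\gamma k}$ of those of $S_0$.
\item[(ii)] There is a bijection $p\mapsto\lambda(p)$ from the indices with $v_{pp}<\tau_k$ to the eigenvalues of $\bA$, counted with algebraic multiplicity, such that $|d_p-z_{\lambda(p)}|\leq e^{-\gamma k}$. The off-diagonal entries in these rows and columns have norm at most $e^{-\gamma k}$.
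\end{itemize}
For every $k\geq\Gamma^{\sfc}(1+\log(\kappa/\delta))$, in addition:
\begin{itemize}
\item[(iii)] Two such indices satisfy $\lambda(p)=\lambda(q)$ if and only if $v_{pq}<\tau_k$.
\item[(iv)] Let $W_\lambda$ be the principal submatrix of $W$ on the indices with $\lambda(p)=\lambda$. The eigenvalues of $W_\lambda/\gamma$ are within $\frac14$ of integers. These integers are $l-1,l-3,\ldots,1-l$, taken once for each Jordan block of $\lambda$, where $l$ is its size.
\end{itemize}
\end{Theorem}

\begin{proof}
Fix $\sfa$ as in Proposition~\ref{prop:decrease}.

\smallskip
(i), (ii) By Proposition~\ref{prop:decrease}, there is $\theta\in(0,1)$ with $\theta\gtrsim1$ such that
$$\Phi_{k+1}\leq\Phi_k-\theta\min\{1,\Phi_k,\Phi_k^2/\tau_k\}.$$
The definition of $\Phi$ gives $\Phi_0\leq1+4N\log\kappa$. For $k\geq k_0=\lceil\Phi_0/\theta\rceil$ we have $\Phi_k\leq1$, and $y_k=\Phi_k/\tau_k$ satisfies
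$$y_{k+1}\leq y_k\exp\big(2\gamma-\theta\min\{1,y_k\}\big).$$
Let $3\gamma\leq\theta$. If $y_k\geq3\gamma/\theta$, then $y_{k+1}\leq e^{-\gamma}y_k$. Otherwise, $y_{k+1}\leq6\gamma/\theta$. Since $y_{k_0}\leq e^{2\gamma k_0}$, we obtain
\begin{equation}\label{eq:rate}
\Phi_k\lesssim\gamma\tau_k\qquad\text{for }k\geq k_1=3k_0+\gamma^{-1}\log(1/\gamma).
\end{equation}
For large $\sfb$, Proposition~\ref{prop:local} applies to these $k$, and a quantity of order $O(\sqrt{\Phi_k})$ is less than $\sqrt{\tau_k}=e^{-\gamma k}$. Assertion~(i) follows from~\eqref{eq:Phi} and $\|E-S\|\lesssim\sqrt\Phi$. For $p\in\cI$ we have $v_{pp}\lesssim\gamma\tau$, while for $p\notin\cI$ we have $v_{pp}\geq1/M>\gamma^2\geq\tau$. So $\cI=\{p:v_{pp}<\tau\}$, and~(ii) follows from Proposition~\ref{prop:local}(ii).

\smallskip
(iii) From now on, let $k\geq k_2=k_1+\gamma^{-1}\log(1/(\delta\gamma^2))$, so that
\begin{equation}\label{eq:small}
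\sqrt\Phi\leq\sqrt\tau\leq\delta\gamma^2\leq\delta/(4\Gamma).
\end{equation}
Put $\cI_\lambda=\{p\in\cI:\lambda(p)=\lambda\}$. If $p,q\in\cI_\lambda$, then $v_{pq}\lesssim\gamma\tau$. If $\lambda(p)\neq\lambda(q)$, then $|d_p-d_q|\geq\delta/2>\sqrt\tau$. This proves~(iii).

\smallskip
(iv) We proceed in four steps.

\emph{Step 1: the nilpotent parts change slowly.} For $p,q\in\cI_\lambda$, relations~\eqref{eq:step} and~\eqref{eq:c} give $w_{pq}=c_{pq}/\tau+O(\gamma^2)=O(\gamma)$. For $\lambda(p)\neq\lambda(q)$, they give $|w_{pq}|\lesssim\sqrt\Phi/\delta\leq\gamma^2$. Let $C_\lambda$ agree with $C$ on $\cI_\lambda\times\cI_\lambda$ and vanish elsewhere. Then
\begin{equation}\label{eq:Z}
Z=-hS-\tau^{-1}\sum_\lambda\widehat{C_\lambda}+O(\gamma^2)=-hS+O(\gamma).
\end{equation}
The triangular factor of $G_{k+1}$ is $\Lambda T$, where $\Lambda$ is the Cholesky factor in $\Lambda^*\Lambda=\exp(U^*ZU)$. On Hermitian matrices $X$ with $\|X\|_2\leq1$, the Cholesky factor of $e^X$ is a Lipschitz function of $X$ with constant $O(1)$. Hence $\Lambda=e^{-hS_0/2}+O(\gamma)$.

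Let $T_{1\lambda},T_{2\lambda}$ be the diagonal blocks of $T_1,T_2$ that belong to $\lambda$. The corresponding diagonal block of $T\cdot\bK$ is
$$z_\lambda D_\lambda+z_\lambda^\perp\widetilde J_\lambda,\qquad D_\lambda=T_{1\lambda}T_{2\lambda}^{-1},\qquad\widetilde J_\lambda=T_{1\lambda}J_\lambda T_{2\lambda}^{-1}.$$
Since $S_0$ vanishes on these rows and columns, one step multiplies $\|\widetilde J_\lambda\|^2$ by $1+O(\gamma)$.

\emph{Step 2: the rest of $\Phi$ becomes negligible.} Let $\bO'$ be the part of $\bO$ between regular atoms, with the terms $z_\lambda^\perp\widetilde J_\lambda$ removed. Put
$$\Xi=\Phi-\sum_\lambda\|\widetilde J_\lambda\|^2=\xi^2+\sum_i\phi_i+\|\bO'\|^2 .$$
For regular atoms $z_i,z_j$ with $i<j$, choose $x_{ij},y_{ij}\in\C$ such that $x_{ij}z_j-y_{ij}z_i=\bO'_{ij}$ and $|x_{ij}|,|y_{ij}|\leq\|\bO'_{ij}\|/\delta$. For distinct eigenvalues this is Cramer's rule. For equal ones, $\bO'_{ij}$ is a multiple of $z_j$.

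Let $V=\Pi V\Pi$ be the Hermitian pair with zero diagonal whose halves have these entries in triangular coordinates. The entry $(j,i)$ of $[V,\bN]$ is $\bar x_{ij}z_i-\bar y_{ij}z_j$, which has the same norm as the entry $(i,j)$. Hence $\|[V,\bN]\|^2=2\|\bO'\|^2$ and $\|V\|\lesssim\|\bO'\|/\delta$. By~\eqref{eq:mu},
$$\ip{E-S}V=2\ip{[V,\bN]}{\bA-\bN}+O(\Phi\|V\|)=2\|\bO'\|^2+O(\Phi\|V\|).$$
By~\eqref{eq:small} and Proposition~\ref{prop:dual}, the left side is $O(\sqrt{\cE+\cD}\,\|\bO'\|)$. So $\|\bO'\|\lesssim\sqrt{\cE+\cD}+\Phi/\delta$. Together with Proposition~\ref{prop:E}, this gives $\Xi\lesssim\cE+\cD+\gamma^2\tau$.

Proposition~\ref{prop:decrease}, Step~1, and~\eqref{eq:rate} now imply
$$\Xi_{k+1}\leq\Xi_k-\tfrac h4(\cE+\cD)+O(\gamma\Phi_k)\leq(1-\theta_1)\Xi_k+O(\gamma^2\tau_k),\qquad\theta_1\gtrsim1 .$$
Let $4\gamma\leq\theta_1$. Then $\Xi_{k+1}/\tau_{k+1}\leq e^{-\theta_1/2}\,\Xi_k/\tau_k+O(\gamma^2)$. Since $\Xi\leq\Phi\lesssim\gamma\tau$,
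\begin{equation}\label{eq:Xi}
\Xi_k\lesssim\gamma^2\tau_k\qquad\text{for }k\geq k_3=\lceil k_2\rceil+\lceil2\theta_1^{-1}\log(1/\gamma)\rceil .
\end{equation}

\emph{Step 3: identification of the shears.} Let $k\geq k_3$, and put $F=A-f(B)$. The matrix $B$ is real diagonal, and $f(b_{pp})=\alpha_\lambda$ for $p\in\cI_\lambda$ by~\eqref{eq:small}. Therefore $c_{pq}=(FF^*)_{pq}-(F^*F)_{pq}$ on $\cI_\lambda\times\cI_\lambda$. The matrix $\Omega=\chi_\lambda(B)$ has ones in the positions $(p,p)$, $p\in\cI_\lambda$, and zeros elsewhere. So the first half of $\widehat{C_\lambda}$ equals
\begin{equation}\label{eq:Clambda}
\Omega\big(\Omega^*FF^*\Omega-F^*F\big)\Omega^* .
\end{equation}

We evaluate this expression in triangular coordinates. Let $(A',B')$ be obtained from $\bN$ by adding the blocks $z_\lambda^\perp\widetilde J_\lambda$. It is within $\sqrt\Xi$ of $\bA$. Put
$$F'=\Pi_1\big(A'-f(B')\big)=\big(A'-f(B')\big)\Pi_2 .$$
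By~\eqref{eq:lip} and Proposition~\ref{prop:local}(i), both $P_1F$ and $FP_2$ equal $F'+O(\sqrt\Xi)$. The matrix $F'$ is block diagonal. On the block of $\lambda$, with the index omitted, $A'=\alpha I+\beta\widetilde J$, and $f(B')$ is $\alpha$ times the unitary polar factor of $\beta I-\bar\alpha\widetilde J$. That factor is $I+(\alpha\widetilde J^*-\bar\alpha\widetilde J)/(2\beta)+O(\Phi)$. So this block of $F'$ is
$$x\widetilde J+y\widetilde J^*+O(\Phi),\qquad x=\beta+\frac{|\alpha|^2}{2\beta},\quad y=-\frac{\alpha^2}{2\beta}.$$
Since $|x|^2-|y|^2=1$, its commutator with its adjoint is $[\widetilde J,\widetilde J^*]+O(\Phi^{3/2})$.

By~\eqref{eq:lip} and~\eqref{eq:small}, $\Omega=\chi_\lambda(B_{\bN})+O(\gamma^2)$, and $\chi_\lambda(B_{\bN})$ is the identity on the block of $\lambda$ and zero elsewhere. In~\eqref{eq:Clambda}, first replace $F$ by $F'$, and then $\Omega$ by $\chi_\lambda(B_{\bN})$. The result is $[\widetilde J_\lambda,\widetilde J_\lambda^*]$ padded by zeros. By~\eqref{eq:rate}, \eqref{eq:small}, and~\eqref{eq:Xi}, the total error is
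$$O\big(\sqrt{\Phi\Xi}+\gamma^2\Phi+\Phi^{3/2}\big)=O(\gamma^{3/2}\tau).$$

Now put
$$Y_\lambda=(\gamma\tau)^{-1/2}\,T_{1\lambda}J_\lambda T_{1\lambda}^{-1}=(\gamma\tau)^{-1/2}\widetilde J_\lambda D_\lambda^{-1}.$$
Then $\|Y_\lambda\|\lesssim1$, because $\|D_\lambda-I\|\leq\sqrt\Phi\leq\gamma^2$. We have shown that, in triangular coordinates and with zero padding,
\begin{equation}\label{eq:identify}
\tau^{-1}(\widehat{C_\lambda})_1=\gamma[Y_\lambda,Y_\lambda^*]+O(\gamma^{3/2}).
\end{equation}
By~\eqref{eq:Z}, the first half of $U^*ZU$ is thus within $O(\gamma^{3/2})$ of a block diagonal matrix whose block for $\lambda$ is $-\gamma[Y_\lambda,Y_\lambda^*]$. The Lipschitz property of the Cholesky factor gives
\begin{equation}\label{eq:X}
\Lambda_{1\lambda}^*\Lambda_{1\lambda}=e^X,\qquad X=-\gamma[Y_\lambda,Y_\lambda^*]+O(\gamma^{3/2}).
\end{equation}

\emph{Step 4: the rescaled nilpotent part.} Fix $\lambda$, and write $Y$, $J$, $H=\diag(\eta_i)$ for $Y_\lambda$, $J_\lambda$, $H_\lambda$. Since $[H,J]=2J$, we have $Y=\widetilde TJ\widetilde T^{-1}$ with the upper triangular matrix $\widetilde T=T_{1\lambda}(\gamma\tau)^{-H/4}$. Hence $y_{ij}=0$ unless $\eta_i-\eta_j\geq2$.

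Write $Y=Y_2+Y_>$, where $Y_2$ contains the entries with $\eta_i-\eta_j=2$. Then $Y_2=\widetilde T_0J\widetilde T_0^{-1}$, where $\widetilde T_0$ keeps the entries of $\widetilde T$ with $\eta_i=\eta_j$. Let $\phi$ and $Q$ be given by Proposition~\ref{prop:rigid} for $\widetilde T_0$, and define
$$\Psi=\|Y\|^2-\|J\|^2-\ell_H(\widetilde T)=\|Y_>\|^2+\phi .$$
We have $\|Y\|\lesssim1$, and $Q$ commutes with $H$. So Proposition~\ref{prop:rigid} gives $\|Y-QJQ^*\|^2\leq\Psi$ and
\begin{equation}\label{eq:PL}
\min\{\Psi,1\}\lesssim\|[Y,Y^*]-H\|^2+\|Y_>\|^2\lesssim\Psi .
\end{equation}

One step replaces $\widetilde T$ by $\Lambda_{1\lambda}\widetilde Te^{\gamma H/2}$ and $Y$ by $e^\gamma\Lambda_{1\lambda}Y\Lambda_{1\lambda}^{-1}$. With $X$ from~\eqref{eq:X}, the number $\|Y\|^2$ increases by $2\gamma\|Y\|^2+\ip{[Y,Y^*]}X+O(\gamma^2)$. By~\eqref{eq:busemann}, $\ell_H(\widetilde T)$ increases by at least $\ip HX+\gamma\|H\|^2$. Moreover,
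$$\ip{[Y,Y^*]}H=\sum(\eta_i-\eta_j)|y_{ij}|^2\geq2\|Y\|^2+\|Y_>\|^2 .$$
Combining these relations with~\eqref{eq:X} and~\eqref{eq:PL}, we find $\theta_2\in(0,1)$, $\theta_2\gtrsim1$, such that
\begin{align*}
\Psi_{k+1}-\Psi_k&\leq-\gamma\big(\|[Y,Y^*]-H\|^2+\|Y_>\|^2\big)+O(\gamma^{3/2})\\
&\leq-\gamma\theta_2\min\{\Psi_k,1\}+\gamma^{3/2}/\theta_2 .
\end{align*}

Since $\|Z_j\|_2\leq\frac12$ for all $j$, at step $k$ we have $|\log t_{ii}|\leq\log\kappa+k/4$. Hence $\Psi_{k_3}\lesssim\log\kappa+k_3$. Let $2\sqrt\gamma\leq\theta_2^2$. Then $\Psi$ drops by at least $\gamma\theta_2/2$ per step until it is at most one, and it stays at most one. After $(\gamma\theta_2)^{-1}\log(1/\gamma)$ further steps, we have $\Psi\lesssim\sqrt\gamma$ from then on. For suitable $\sfc$, the total number of steps so far is at most $\Gamma^{\sfc}(1+\log(\kappa/\delta))$.

For all later $k$, \eqref{eq:PL} gives $[Y,Y^*]=H+O(\gamma^{1/4})$. By Step~1 and~\eqref{eq:identify}, the matrix $(W_\lambda/\gamma)\oplus0$ is within $O(\gamma^{1/4})$ of a matrix unitarily similar to $H_\lambda\oplus0$, and the two zero blocks have the same order. For large $\sfb$ this distance is less than $\frac14$, and Weyl's inequality proves~(iv).
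\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:precond} tell us how to read off the Kronecker form of any preconditioned pencil, with probability at least $1-\varrho$ and after the stated number of steps.
\begin{itemize}
\item Round each eigenvalue of $E$ to the nearest of the numbers $0$ and $\pm1/(2\eps+1)$, $2\eps+1\leq N$. The multiplicity of $1/(2\eps+1)$, divided by $2\eps+1$, is the number of right minimal indices equal to $\eps$. The negative values give the left indices.
\item The eigenvalues are approximated by $a_{pp}/b_{pp}$ for the indices with $v_{pp}<\tau_k$. The relation $v_{pq}<\tau_k$ shows which of them are equal.
\item Round the eigenvalues of $W_\lambda/\gamma$ to integers. The number of Jordan blocks of size $l$ is the multiplicity of $l-1$ minus the multiplicity of $l+1$.
\end{itemize}

For a fixed $k$ in this range, the discrete output stays the same under sufficiently small perturbations of the input. Indeed, \eqref{eq:step} is continuous, and the inequalities used above hold strictly. By compactness of the unitary group, the first $k$ steps of runs on inputs tending to $\bA$ have a subsequence that converges to a run on $\bA$. It follows that the step count cannot be bounded in terms of the dimensions alone, since a pencil very close to a more degenerate one first displays the structure of the latter.

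\section{A block method for regular pencils}\label{sec:block}

If the pencil is regular and only its eigenvalues are wanted, no damping is needed and each step can be confined to a pivot block. Let $m=n$, and fix a partition of $\{1,\ldots,n\}$ into at least two blocks. One step consists of the following operations.
\begin{enumerate}
\item Choose two distinct blocks uniformly at random, independently of the earlier steps. They determine the pivot submatrix.
\item Minimize $q(Z)=\ip EZ+\|[Z,\bA]\|^2$ over the Hermitian pairs $Z$ with $\|Z\|\leq\frac12$ whose halves vanish outside the pivot submatrix. Apply $e^{Z/2}$.
\item Diagonalize the pivot submatrix of $B$ by unitary transformations of the pivot rows and columns.
\end{enumerate}
For blocks of size one, only plane transformations are used. Random pivots for the Hermitian Jacobi method are analyzed in~\cite{DS25}.

Here $S=0$. If $\det(xA+yB)=\Delta\prod(x\alpha_\lambda+y\beta_\lambda)$, with the eigenvalues counted with multiplicity, then
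$$\Phi_0=\|\bA\|^2-n-2\log|\Delta| .$$
This number involves neither the eigenvectors nor the eigenvalue gaps.

\begin{Theorem}\label{thm:block}
There is an absolute constant $\sfc'$ with the following property. Let $\bA$ be a regular $\Gamma$-separated $n\times n$ pencil, where $\Gamma\geq\max\{2n,\Phi_0\}$. Let $\rho_k$ be the distance of the $k$th iterate from the diagonal pencils whose entries are unimodular multiples of the $z_\lambda$, counted with multiplicity. Then
$$\mathbb E\,\rho_k^2\leq\Gamma^{\sfc'}\big(1-\Gamma^{-\sfc'}\big)^k .$$
In particular, for every regular pencil preconditioned as in Proposition~\ref{prop:precond}, $\rho_k\to0$ with probability one.
\end{Theorem}

\begin{proof}
Let $g=-q(Z)\geq0$ at the minimizer $Z$. By~\eqref{eq:taylor}, $\Phi_{k+1}\leq\Phi_k-g$. Thus $\Phi\leq\Gamma$ throughout, and $\|\bA\|\leq2\Gamma$ by~\eqref{eq:Phi}. The function $t\mapsto q(tZ)$ on $[0,1]$ is minimal at $t=1$, so $g\geq\|[Z,\bA]\|^2$. As $|e^{u/2}-1|\leq|u|$ for $|u|\leq1$, the second operation moves the pencil by at most $\sqrt g$.

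Let $\off(\cdot)$ be the norm of the off-diagonal part. Each off-diagonal position lies in the pivot submatrix with probability at least $2/n^2$. Use $(x+y)^2\leq(1+n^{-2})x^2+2n^2y^2$. Conditionally on the current pencil, we get
$$\mathbb E\off^2(B^{(k+1)})\leq(1-n^{-2})\off^2(B)+2n^2\,\mathbb E g .$$
So $\Upsilon=\Phi+\off^2(B)/(4n^2)$ satisfies
\begin{equation}\label{eq:Ups}
\mathbb E\Upsilon_{k+1}\leq\Upsilon-\tfrac12\mathbb Eg-\off^2(B)/(4n^4).
\end{equation}

Let $B_d$ be the diagonal part of $B$. Since $A_{\bN}=f(B_{\bN})$, relations~\eqref{eq:Phi} and~\eqref{eq:lip} give $\|A-f(B_d)\|^2\lesssim\Upsilon$. The matrix $f(B_d)$ is diagonal, and by Weyl's inequality the numbers $|b_{pp}|$ match the $\beta_\lambda$ within $O(\sqrt\Upsilon)$. Hence $\off^2(\bA)\leq\rho_k^2\lesssim\Upsilon$.

Let $\Upsilon>0$, and let $V$ be the sum of $E$ and the pair from~\eqref{eq:henrici} with $v_i=-i$. By Proposition~\ref{prop:E} and $\phi_i\leq\Gamma$,
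$$\ip EV\geq\|E\|^2+\|\bO\|^2\gtrsim\Phi,\qquad\|V\|\lesssim1,\qquad\|[V,\bA]\|^2\lesssim\Phi .$$
Write $V=\sum_{p\leq q}V^{pq}$, where $V^{pq}$ keeps the entries $(p,q)$ and $(q,p)$ of both halves. For the diagonal part $\mathbf D$ of $\bA$, the pencils $[V^{pq},\mathbf D]$ have disjoint supports and add up to $[V,\mathbf D]$. Therefore $\|[V^{pq},\bA]\|^2\lesssim\Upsilon$ for all $p,q$.

For some $p,q$ we have $\ip E{V^{pq}}\gtrsim\Phi$, and some pivot submatrix contains both indices. For that pivot, test $q$ with $-\Gamma^{-\mathsf e}(\Phi/\Upsilon)V^{pq}$, where $\mathsf e$ is a large absolute constant. This gives $\mathbb Eg\gtrsim\Phi^2/\Upsilon$. One of the two terms of $\Upsilon$ is at least $\Upsilon/2$, so~\eqref{eq:Ups} implies $\Upsilon-\mathbb E\Upsilon_{k+1}\gtrsim\Upsilon$. Since $\Upsilon_0\lesssim1$, the stated bound follows.

Finally, the method does not depend on $\Gamma$, and a preconditioned pencil is almost surely $\Gamma$-separated for all large $\Gamma$. Given the preconditioner, $\sum_k\mathbb E\rho_k^2<\infty$, so $\rho_k\to0$ almost surely.
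\end{proof}

\section{Conclusion}\label{sec:concl}

Eberlein's combination of rotations and norm reduction extends to arbitrary matrix pencils. After random preconditioning, and with slowly decreasing damping, it determines the complete Kronecker structure with high probability. The number of steps is polynomial in the dimensions and in the logarithms of $\kappa$, $1/\delta$, and the inverse accuracy. Although the nilpotent parts of the iterates tend to zero, the Jordan block sizes can be read from the shear parameters.

The results are theoretical, and we report no experiments. The parameters required by the proof are far too cautious for practical use. We give no rounding error analysis, and the accumulated transformations of Algorithm~\ref{alg:main} need not stay bounded. For small pivot blocks, we have proved convergence only for regular pencils and random pivots.

\end{document}
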